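\documentclass[review]{elsarticle}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\biboptions{authoryear}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathrm{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tF}{\tilde{\mathcal{F}}}
\newcommand{\tW}{\tilde{W}}
\newcommand{\tX}{\tilde{X}}

\begin{document}

\begin{frontmatter}

\title{The Value of Re-planning in the Dynamic Stochastic Knapsack\\with Independent Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much is lost in the dynamic stochastic knapsack problem by planning only $k$ times. Items are accepted or rejected in a fixed order, each weight is revealed after the decision, and every unit of weight above the capacity $C$ costs $c$. Suppose that the weights are independent and normal, with bounded variances that lie within a constant factor of their means. We convert any dynamic policy into one that plans at most $k$ times, selects a sequence of items with exactly the same distribution, and loses $O(c\sqrt{C}/k+c)$ in expected profit. Nothing is assumed about the revenues or the order of the items. The result extends to generic distributions under a $q$th moment condition, with an additional term $O(cC^{2/q})$. We prove a matching lower bound of order $c\sqrt{C}/k$, up to an additive $O(c)$; when $k$ exceeds order $C^{1/3}$, it uses items with small means. We also show that the receding horizon heuristic, which solves a static problem before every item, can lose order $c\sqrt{C}$, the worst-case order for a single plan. Finally, we show that independence cannot be dropped.
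\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:introduction}

A stochastic knapsack problem asks for a profitable subset of items whose weights are unknown when they are chosen. In the variant with a linear penalty \citep{Kleywegt2002}, each selected item earns a revenue, and every unit of weight above the capacity $C$ costs $c$. \citet{Rossi2025} study two forms of this variant. In the Static Stochastic Knapsack Problem (SSKP), all items are chosen at once. In the Dynamic Stochastic Knapsack Problem (DSKP), they arrive in a known order, and each decision may use the weights of earlier items. To solve the DSKP, these authors propose a receding horizon (RH) heuristic, which solves a new SSKP before every item. On their instances with 25 independent normal weights, the static policy is on average 3.80\% below the dynamic optimum, and RH is 1.11\% below it.

This raises two questions. How much of the gap between the static and the dynamic optimum can be recovered with a given number of plans? And does RH always recover most of it? The first question matters because re-planning has a cost: the load must be measured, and decisions that could have been announced must be left open.

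Our contributions are as follows. Except in the last point, weights are independent, each variance is within a constant factor of the corresponding mean, and a $q$th moment condition holds (Assumption~\ref{ass:weights}).
\begin{itemize}
\item We convert \emph{any} dynamic policy into one with at most $k$ plans whose sequence of selected items has the same distribution. The expected penalty grows by $O(c\sqrt C/k+c)$ for normal weights, and by $O(c\sqrt C/k+cC^{2/q})$ in general (Theorem~\ref{thm:upper}). The conversion also applies when the policy chooses the order of the items or obeys side constraints. As an example, it gives a bound for single-product dynamic pricing with independent, non-stationary Bernoulli demand (Corollary~\ref{cor:pricing}).
\item We show that the rate $\sqrt C/k$ is optimal, even when re-planning times are chosen adaptively (Theorem~\ref{thm:lower}). For normal weights, order $\sqrt C$ plans are thus necessary and sufficient to guarantee a bounded loss. The lower bound holds with all means in $[1/2,1]$ when $k$ is at most a small multiple of $C^{1/3}$. Beyond that range it uses items with smaller means.
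\item We show that the worst-case loss of RH has order $c\sqrt C$, as does that of the static policy (Theorem~\ref{thm:rh}). On our example, a policy with two plans beats RH by this amount.
\item For multivariate normal weights correlated only in pairs, we show that a sublinear loss can require a number of plans linear in the number of items (Proposition~\ref{prop:correlated}).
\end{itemize}

The conversion runs the given policy on simulated weights, which are built from the noise of real weights measured earlier. The simulation therefore follows the real load with a delay. A constant delay costs order $\sqrt{C/k}$. We let the delay grow gradually from a small value, and then shrink as the knapsack fills. This reduces the cost to order $\sqrt C/k$.

Section~\ref{sec:literature} reviews related work, and Section~\ref{sec:model} defines the problem. Section~\ref{sec:background} collects the probabilistic tools. Section~\ref{sec:policy} constructs and analyses the policy. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusions} concludes.

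\section{Literature review}\label{sec:literature}

The study of adaptivity in stochastic knapsack problems began with \citet{Dean2008}, in a model where the order is free and the process ends at the first overflow. \citet{Bhalgat2011} and \citet{Li2013} approximate adaptive policies by block-adaptive ones, at the price of a relative loss and a proportional enlargement of the capacity. The closest question to ours is that of \citet{Barak2026}, who study policies that inspect the knapsack a limited number of times. These works bound ratios between optimal values. When items are small relative to $C$, the gap between static and dynamic policies is $O(\sqrt C)$, and ratios of that kind do not resolve it.

Additive losses are the usual measure in work on re-solving. For the pricing model of \citet{Gallego1994}, \citet{Jasin2014} obtains a logarithmic loss under regularity conditions on demand. For network revenue management with stationary arrivals, \citet{Bumpensanti2020} obtain a bounded loss with a doubly logarithmic number of re-solves. \citet{Arlotto2026} study reoptimisation for a dynamic knapsack with randomly arriving items. The guarantees in this literature typically compare a policy with a fluid or hindsight relaxation. In the DSKP the order is arbitrary, so an opportunity to correct the load may never return, and such relaxations can be far from the optimum. We compare directly with the optimal policy. Theorem~\ref{thm:lower} shows that in this setting a polynomial number of plans can be necessary. Under general correlations, \citet{Cetin2025} show that several re-solving heuristics incur a linear loss.

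In continuous time, \citet{Krylov1999} and \citet{Jakobsen2019} bound the loss from holding a control constant over intervals of length $h$ by $O(h^{1/6})$ and $O(h^{1/4})$, respectively. Their coefficients may depend on the state, whereas our plans may vary within a block, so the results are not comparable.

Our construction draws on several known ideas. Following a simulated run of an adaptive policy is a standard way to obtain a non-adaptive one \citep[see e.g.][]{Gupta2017}. Feeding stored observations to an algorithm through a queue is used for delayed feedback by \citet{Joulani2013}. Representing random sums by Brownian motion is due to \citet{Skorokhod1965}. The sine profile in Proposition~\ref{prop:sine} is the extremal sequence of the discrete Wirtinger inequality \citep{Fan1955}. It produces a similar improvement, from $k^{-1/2}$ to $k^{-1}$, in quantum phase estimation \citep{Berry2000}. We are not aware of an earlier use of a gradually varying delay to reduce the adaptivity of a policy.

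\section{The Dynamic Stochastic Knapsack with limited re-planning}\label{sec:model}

There are $n$ items. Item $i$ has expected revenue $v_i$ and random weight $\omega_i$, with mean $\mu_i$ and variance $\sigma_i^2$. The objective is to maximise
\[
\E\Big[\sum_{i=1}^n v_ix_i-c\Big(\sum_{i=1}^n\omega_ix_i-C\Big)^{+}\Big],\qquad x_i\in\{0,1\},
\]
where $y^+\triangleq\max(y,0)$; we also write $y^-\triangleq\max(-y,0)$. In the DSKP, $x_i$ may depend on $\omega_1,\ldots,\omega_{i-1}$ and on private randomness. The optimal value is $\OPT$. Table~\ref{tab:symbols} lists our main notation.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
$C$, $c$ & capacity and cost per unit of overflow\\
$k$ & number of plans\\
$I_t$ & item selected at step $t$\\
$X_t$, $\tX_t$ & its real and virtual weights, minus $\mu_{I_t}$\\
$W_t$, $\tW_t$ & real and virtual loads after step $t$\\
$B$ & Brownian path from which virtual weights are read\\
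$A_t$, $R_t$, $H_t$ & lengths of $B$ written, read, and written but unread
\end{tabular}
\caption{Main notation}
\label{tab:symbols}
\end{table}

\begin{definition}[Policy with $k$ plans]
Such a policy divides the items into at most $k$ consecutive blocks. At the start of a block, it uses the weights of all earlier items and private randomness to fix the end of the block and every decision in it. The best value of such a policy is $\OPT_k$.
\end{definition}

Thus $\OPT_1$ is the value of the SSKP, and $\OPT_n=\OPT$.

Our upper bounds hold for a wider class of policies. A \emph{selection policy} picks distinct items $I_1,I_2,\ldots$, in any order, and may stop at any time. Each choice depends on a random seed and on the weights of the items already picked. It has $k$ plans if it picks at most $k$ batches, each determined by the seed and the weights in earlier batches. With independent weights, every DSKP policy is a selection policy, because the weights of rejected items can be simulated from the seed. Conversely, a selection policy with $k$ plans and $I_1<I_2<\cdots$ is a DSKP policy with $k$ plans.

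\begin{assumption}\label{ass:weights}
The weights are independent, and there are $\kappa\geq1$ and $q\geq4$ such that, for all $i$,
\[
0<\sigma_i^2/\kappa\leq\mu_i\leq\kappa\sigma_i^2,\qquad \E|\omega_i-\mu_i|^q\leq\kappa\sigma_i^2 .
\]
\end{assumption}

The assumption implies $\sigma_i^2\le\kappa$, $\mu_i\leq\kappa^2$ and $\E|\omega_i-\mu_i|^4\le2\kappa\sigma_i^2$. It holds for every $q$ on the independent normal, gamma and lognormal test beds of \citet{Rossi2025}, with $\kappa$ depending only on $q$, the range of the means and the coefficient of variation. Throughout, $K$ denotes a constant that depends only on $\kappa$ and $q$, and may change between occurrences.

\section{Formal background on embeddings and coupled runs}\label{sec:background}

We use two classical results.

\begin{lemma}[Skorokhod embedding; see \citealp{Hall1980}, Appendix I]\label{lem:embedding}
Let $X$ have mean zero and a finite $q$th moment, $q\geq2$. For a standard Brownian motion $\beta$ there is a stopping time $\tau$, which may use an independent auxiliary random variable, such that $\beta(\tau)$ has the law of $X$, $\E\tau=\E X^2$, and $\E\tau^{q/2}\leq K_q\E|X|^q$. The constant $K_q$ depends only on $q$.
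\end{lemma}

\begin{lemma}[Burkholder--Rosenthal inequality; see \citealp{Hall1980}, Chapter 2]\label{lem:rosenthal}
For $p\geq2$ there is $K_p$ such that all martingale differences $d_t$ with respect to a filtration $\F_t$ satisfy
\[
\E\max_t\Big|\sum_{s\leq t}d_s\Big|^p\leq K_p\,\E\Big[\Big(\sum_t\E[d_t^2\mid\F_{t-1}]\Big)^{p/2}+\sum_t|d_t|^p\Big].
\]
\end{lemma}

For each item $i$, fix a stopping rule that embeds $\omega_i-\mu_i$. For a normal weight we take $\tau=\sigma_i^2$. Under Assumption~\ref{ass:weights},
\begin{equation}\label{eq:tau}
\E\tau=\sigma_i^2,\qquad \E\tau^2+\E\tau^{q/2}\leq K\sigma_i^2 .
\end{equation}
On observing $\omega_i$, the decision maker can sample the stopped Brownian path conditionally on its endpoint being $\omega_i-\mu_i$. We may therefore suppose that each item carries an independent stopped path, which is revealed when the item is weighed. \emph{Scaling} a path $\beta$ by a gain $g>0$ gives the path $s\mapsto g\beta(s/g^2)$. This is again a stopped Brownian motion; its duration is multiplied by $g^2$ and its endpoint by $g$.

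We will give each selected item a virtual weight as well as its real one. After a policy stops, we pad its run to $n$ steps with dummy items of weight zero.

\begin{definition}[Coupled runs]\label{def:coupled}
Let $\tF_t\subseteq\F_t$ be filtrations, and let $I_t$ be $\tF_{t-1}$-measurable. Let $X_t$ be $\F_t$-measurable and $\tX_t$ be $\tF_t$-measurable. These form coupled runs if, on $\{I_t=i\}$, both $X_t$ given $\F_{t-1}$ and $\tX_t$ given $\tF_{t-1}$ have the law of $\omega_i-\mu_i$. The real and virtual loads are
\[
W_t\triangleq\sum_{s\leq t}(\mu_{I_s}+X_s),\qquad \tW_t\triangleq\sum_{s\leq t}(\mu_{I_s}+\tX_s).
\]
\end{definition}

The next lemma bounds the cost of finishing a run with no control over the difference between the two loads.

\begin{lemma}\label{lem:finish}
Consider coupled runs under Assumption~\ref{ass:weights}. Let $T\le n$ be a stopping time of $\tF$, and let $d\triangleq C-\tW_T$. Then
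\[
\E\big[(W_n-W_T-d)^+-(\tW_n-C)^+\bigm|\tF_T\big]\leq K\sqrt{1+d^+}.
\]
\end{lemma}
\begin{proof}
See \ref{app:finish}.
\end{proof}

In particular, take $T=0$ and run a policy on weights simulated in advance. This uses one plan, preserves the law of the selected sequence, and adds at most $K\sqrt{1+C}$ to the expected overflow. Hence
\begin{equation}\label{eq:static}
\OPT-\OPT_1\leq Kc\sqrt{1+C}.
\end{equation}

\section{Simulating a dynamic policy with $k$ plans}\label{sec:policy}

\subsection{Normally distributed item weights}\label{sec:normal}

We first present the idea in its simplest form. The following result does not need Assumption~\ref{ass:weights}.

\begin{proposition}\label{prop:sine}
Let the weights be independent and normal, and let $P$ be a selection policy whose selected items always have total variance at most $\sigma^2$. There is a policy with $k$ plans that selects the same items as a virtual run of $P$, and for which
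\[
\E(W_n-\tW_n)^2\leq 4\sigma^2/k .
\]
If the total variance always equals $\sigma^2$, one can instead achieve
\[
\E(W_n-\tW_n)^2=4\sigma^2\sin^2\frac{\pi}{2k+2}\leq\frac{\pi^2\sigma^2}{(k+1)^2}.
\]
\end{proposition}

\begin{proof}
Measure time by the total variance of the items selected so far. The paths of the selected items, followed by independent noise, form a Brownian motion $\beta$. Divide $[0,\sigma^2]$ into $k$ intervals of lengths $a_1^2,\ldots,a_k^2$. Define a second Brownian motion $B$ as follows. Its increments on the first interval are simulated. Its increments on interval $j>1$ are those of $\beta$ on interval $j-1$, scaled by $a_j/a_{j-1}$. Run $P$ on virtual weights read from $B$.

Selections made during interval $j$ depend on $\beta$ only up to the end of interval $j-1$. That part of $\beta$ is known once the items selected in earlier intervals have been weighed. The construction is therefore well defined, and uses $k$ plans.

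For the first bound take $a_j^2=h\triangleq\sigma^2/k$, and extend $B$ by one more interval in the same way. If $V$ is the total variance selected, then $W_n-\tW_n=[B(V+h)-B(V)]-B(h)$. Since $V$ is a stopping time of $B$, both terms have second moment $h$.

If $V=\sigma^2$, put $a_0=a_{k+1}=0$. Then
\[
W_n-\tW_n=\sum_{j=0}^k(a_j-a_{j+1})\xi_j
\]
for independent standard normal variables $\xi_j$. Take $a_j$ proportional to $\sin(\pi j/(k+1))$. This is an eigenvector of the second difference operator, and summation by parts gives
\[
\sum_{j=0}^k(a_j-a_{j+1})^2=\Big(2-2\cos\frac{\pi}{k+1}\Big)\sigma^2 .\qedhere
\]
\end{proof}

In the second case the error comes from \emph{changes} in the block size, so it pays to change that size slowly. Two difficulties remain. A general policy stops at an unpredictable time, and for non-normal weights the durations of the paths are random. We handle the first by shrinking the blocks as the load approaches $C$, since an error far below the capacity is almost free. We handle the second by feedback.

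\subsection{Item weights following a generic distribution}\label{sec:construction}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass:weights} hold, and let $C\geq1$. For every selection policy $P$ and every integer $k\geq1$, there is a policy with at most $k$ plans whose sequence of selected items has the same law as that of $P$, and whose expected overflow exceeds that of $P$ by at most
\[
K\big(\sqrt C/k+C^{2/q}\big).
\]
In particular, $\OPT-\OPT_k\leq Kc(\sqrt C/k+C^{2/q})$. If the weights are normal, $C^{2/q}$ can be replaced by $1$ in both bounds.
\end{theorem}

The proof occupies the rest of this subsection and the next two. Fix $\varepsilon\geq1$. Let $L\triangleq0$ if the weights are normal, and $L\triangleq C^{2/(q+4)}$ otherwise. Put $\lambda\triangleq200\kappa^2(\varepsilon+L)^2$.

If $C<24\lambda$, we use the single plan described before \eqref{eq:static}, which adds at most $K(\varepsilon+L)$ to the expected overflow. Otherwise, choose an integer $J\geq3$ such that $\ell_0\triangleq2^{-J}C/3$ lies in $[\lambda,2\lambda)$.

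\paragraph{Phases}
We divide the virtual run into phases $j=0,1,\ldots$ with lengths $\ell_j$. Phase $j$ ends with the first step at which the means of the items selected in it sum to at least $\ell_j$. This sum is less than $\ell_j+\kappa^2$. For $j\leq J$ let $\ell_j\triangleq2^j\ell_0$. For $j>J$, let $\ell_j$ be half the virtual residual capacity $C-\tW$ at the start of the phase.

Phases $0,\ldots,J$ together form one \emph{period}, of size $b\triangleq C/3$. Each later phase is a period of size $b\triangleq\ell_j$. Let $T_0\geq0$ be the first step after which one of the following holds:
\begin{itemize}
\item[(N)] the sum of the $\tX_t$ in the current period exceeds $b/4$ in absolute value;
\item[(S)] $P$ selects no further item;
\item[(E)] a period ends with virtual residual capacity below $2\ell_0$.
\end{itemize}
No phase starts after $T_0$. Both $T_0$ and the phases depend only on the virtual run.

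\begin{lemma}\label{lem:phases}
Unless \textup{(N)} occurs, the virtual residual capacity is at least $b/2$ throughout a period, and at most $3b/2$ at its end. Consequently $\ell_0\le\ell_j\le C/3$ for all $j$, and $\ell_{j+1}/\ell_j\in[1/4,3/4]$ for $j\geq J$.
\end{lemma}
\begin{proof}
The means selected in a complete first period sum to between $2C/3-\ell_0$ and $2C/3+(J+1)\kappa^2$. Both numbers are within $C/24=b/8$ of $C-b$. A later period starts with residual capacity $2b$, and when complete its means sum to between $b$ and $b+\kappa^2\leq9b/8$. In either case the noise contributes at most $b/4$.
\end{proof}

The phase lengths thus grow and then shrink geometrically, and there are at most $K\log C$ phases. The delay we aim for in phase $j$ is
\[
h_j\triangleq\sqrt{\ell_j}\,\big(\varepsilon(\ell_j/C)^{1/4}+L\big).
\]
The choice of $\lambda$ and Lemma~\ref{lem:phases} give
\begin{equation}\label{eq:h}
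h_j\leq\frac{\ell_j}{14\kappa},\qquad \frac12\leq\frac{h_{j-1}}{h_j}\leq4 .
\end{equation}
Summing the geometric series gives, on every run,
\begin{equation}\label{eq:sums}
\sum_j\frac{\ell_j}{h_j}\leq\frac{K\sqrt C}{\varepsilon},\qquad
\sum_j\frac{h_j^2}{\ell_j}\leq K(\varepsilon^2+L^2\log C).
\end{equation}
The first sum will bound the number of plans, and the second the squared error.

\paragraph{The tape}
We build a path $B$, called the tape. It begins with a simulated Brownian path of duration $h_0$. Real items append scaled copies of their paths to its end, while virtual weights are read consecutively from its beginning. After step $t$, let $A_t$ be the length written and $R_t$ the length read, and let $H_t\triangleq A_t-R_t$. Thus $H_0=h_0$.

If phase $j$ starts with unread length $H$, define
\[
u_j\triangleq\frac{h_j-H}{\ell_j},\qquad g_t^2\triangleq1+u_j\frac{\mu_{I_t}}{\sigma_{I_t}^2}
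\]
for its steps $t$. Let $\tau_t$ be the duration of the path of item $I_t$, and let $\tilde\tau_t\triangleq R_t-R_{t-1}$. With sums taken over the steps $s\leq t$ of the current phase, put
\[
Y_t\triangleq\sum g_s^2(\tau_s-\sigma_{I_s}^2),\qquad \tilde Y_t\triangleq\sum(\tilde\tau_s-\sigma_{I_s}^2).
\]
A \emph{clock failure} occurs at a written step $t$ of phase $j$ if $\max(|Y_t|,|\tilde Y_t|)>h_j/32$. For normal weights $Y_t=\tilde Y_t=0$, so there are no clock failures.

Algorithm~\ref{alg:tape} describes the process. To \emph{close} the tape means to continue it forever with an independent, simulated Brownian motion. Let $T\leq T_0$ be the step at which it is closed; if $P$ selects nothing, then $T=T_0=0$. The algorithm is written as if paths were available at once. Lemma~\ref{lem:plans} shows that weighing can be deferred.

\begin{algorithm}
\begin{algorithmic}[1]
\For{$t=1,2,\ldots$, until $P$ stops}
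\State obtain $I_t$ from $P$, given the earlier virtual weights, and insert this item;
\State if the tape is open, append the path of item $I_t$, scaled by $g_t$;
\State run the stopping rule of item $I_t$, with a fresh auxiliary variable, on $B(R_{t-1}+\cdot)-B(R_{t-1})$;
\Statex \hspace{\algorithmicindent}if an open tape runs out before the rule stops, close it and keep reading;
\State report the virtual weight $\mu_{I_t}+\tX_t$ to $P$, where $\tX_t\triangleq B(R_t)-B(R_{t-1})$;
\State if the tape is open, close it if $t=T_0$ or a clock failure has occurred;
\EndFor
\end{algorithmic}
\caption{Running a policy on delayed noise}
\label{alg:tape}
\end{algorithm}

\subsection{Law of the selection and number of plans}

\begin{lemma}\label{lem:buffer}
Let $t\leq T$ be a step of phase $j$. Then $|u_j|\leq7h_j/\ell_j$ and $g_t^2\in[1/2,3/2]$. If there is no clock failure at $t$, then $h_j/8\leq H_t\leq9h_j$. In particular, the tape can run out only at a clock failure.
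\end{lemma}
\begin{proof}
We show by induction that phase $j$ starts with $H\in[h_j/4,8h_j]$. This holds for $j=0$. It implies the bound on $u_j$, and then \eqref{eq:h} gives the bound on $g_t$. Within the phase,
\[
H_t=H+u_j\sum\mu_{I_s}+Y_t-\tilde Y_t .
\]
The sum of the first two terms moves monotonically from $H$ to $h_j$, and overshoots by at most $|u_j|\kappa^2\leq h_j/16$. Without a clock failure, $|Y_t-\tilde Y_t|\leq h_j/16$. This gives the bounds on $H_t$, and shows that the phase ends with $|H_t-h_j|\leq h_j/8$. By \eqref{eq:h}, the next phase starts in the required range.
\end{proof}

Let $\tF_t$ be generated by the seed of $P$, the auxiliary variables of the first $t$ readings, and the tape up to $R_t$. Let $\F_t$ be generated by the seed, the auxiliary variables of all readings, both simulated parts of the tape, and the paths of $I_1,\ldots,I_t$. Put $X_t\triangleq\omega_{I_t}-\mu_{I_t}$.

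\begin{lemma}\label{lem:law}
The tape is a standard Brownian motion, independent of the seed and of the auxiliary variables used for reading. The virtual run has the law of a run of $P$, and the two runs are coupled in the sense of Definition~\ref{def:coupled}.
\end{lemma}
\begin{proof}
Let $B^{(t)}$ be the tape obtained by closing after step $\min(t,T)$. The first claim is clear for $B^{(0)}$. Condition on the seed, the auxiliary variables, the initial part of the tape, and the paths written before step $t$. These determine whether $t\leq T$ and, if so, they determine $I_t$ and $g_t$. If $t>T$, then $B^{(t)}=B^{(t-1)}$. Otherwise, $B^{(t-1)}$ continues beyond $A_{t-1}$ with a Brownian motion, while $B^{(t)}$ continues with a scaled stopped Brownian motion followed by an independent one. By scaling and the strong Markov property, these continuations have the same law. Induction proves the first claim.

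By the strong Markov property again, given $\tF_{t-1}$ the increments of the tape beyond $R_{t-1}$ are Brownian. So $\tX_t$ has the required conditional law, and the virtual run is a run of $P$. The tape up to $R_t$ uses no item selected after step $t$, so $\tF_t\subseteq\F_t$. Finally, item $I_t$ has not been selected before, so $X_t$ has the required law given $\F_{t-1}$.
\end{proof}

\begin{lemma}\label{lem:plans}
Algorithm~\ref{alg:tape} can be carried out with at most $K_0\sqrt C/\varepsilon$ plans, where $K_0$ depends only on $\kappa$.
\end{lemma}
\begin{proof}
The decision maker initially knows the tape up to $h_0$. She weighs the inserted items only when a reading needs to pass the end of the known part. Between two weighings, all selections and the time of the next weighing are determined by what she already knows. They therefore form one plan.

A weighing in step $t$ reveals the paths of $I_1,\ldots,I_t$. From these she reconstructs the gains and any earlier closure. She then knows the tape up to $A_t$ if $t<T$, and the whole tape if $t\geq T$. Hence there is at most one weighing per step, and at most one at steps $t\geq T$.

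Suppose consecutive weighings occur at steps $t<t'<T$ of phase $j$. Then $R_{t'}>A_t$, so $R_{t'}-R_t>H_t\geq h_j/8$. Before step $T$, the total length read in this phase is at most $\kappa(\ell_j+\kappa^2)+h_j/32\leq3\kappa\ell_j$. So the phase has at most $1+24\kappa\ell_j/h_j$ such weighings. Since $\ell_j\geq h_j$, the claim follows from \eqref{eq:sums}.
\end{proof}

\subsection{Approximation accuracy}

\begin{lemma}\label{lem:accuracy}
$\E(W_n-C)^+-\E(\tW_n-C)^+\leq K(\varepsilon+L\sqrt{\log C})$.
\end{lemma}

\begin{proof}
Let $d\triangleq C-\tW_{T_0}$ and $\Delta\triangleq W_{T_0}-\tW_{T_0}$. Let $\mathcal B$ be the event that a clock failure occurs.

\emph{Clock failures.} For normal weights, $\mathcal B$ is empty. Otherwise, within a phase, $Y$ stopped at $T$ is an $\F$-martingale, and $\tilde Y$ stopped at $T_0$ is an $\tF$-martingale. Apply Lemma~\ref{lem:rosenthal} with $p=q/2$ to each, conditionally on the start of the phase. By \eqref{eq:tau}, the $p$th moments of their maxima are at most $K\ell_j^{p/2}$. As $h_j\geq L\sqrt{\ell_j}$, Markov's inequality and a union bound give $\Pr(\mathcal B)\leq KL^{-q/2}\log C$.

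The variances of the items selected up to $T_0$ sum to at most $KC$, so $\E\Delta^2\leq KC$. Since $\sqrt C\,L^{-q/4}=L$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:bad}
\E\big[|\Delta|\mathbf 1_{\mathcal B}\big]\leq KL\sqrt{\log C}.
\end{equation}

\emph{The difference between the loads.} Outside $\mathcal B$ we have $T=T_0$. By construction,
\[
B(A_T)=B(h_0)+\sum_{t\leq T}g_tX_t,\qquad B(R_T)=\sum_{t\leq T}\tX_t .
\]
Therefore, outside $\mathcal B$,
\[
\Delta=D+B(A_T)-B(R_T),\qquad\text{where}\quad D\triangleq\sum_{t\leq T}(1-g_t)X_t-B(h_0).
\]
The sum in $D$ is an $\F$-martingale. In phase $j$ we have $|1-g_t|\leq|1-g_t^2|\leq7\kappa h_j/\ell_j$, and the variances sum to at most $2\kappa\ell_j$. Also $h_0\leq\ell_0<2\lambda$. Hence \eqref{eq:sums} gives
\begin{equation}\label{eq:D}
\E D^2\leq K(\varepsilon^2+L^2\log C).
\end{equation}

Let $h$ be the target delay and $b$ the size of the period at step $T_0$, so that $h\leq b$. Define
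\[
U\triangleq\sup_{0\leq s\leq9h}|B(R_{T_0}+s)-B(R_{T_0})| .
\]
Since $T_0$ is a stopping time of $\tF$, Lemma~\ref{lem:law} and Doob's inequality give $\E[U^2\mid\tF_{T_0}]\leq36b$. By Lemma~\ref{lem:buffer}, we always have $\Delta\leq U+|D|+|\Delta|\mathbf 1_{\mathcal B}$.

Now $W_n-C=\Delta+W_n-W_{T_0}-d$. In view of \eqref{eq:bad} and \eqref{eq:D}, it remains to show that
\[
\Xi\triangleq(U+W_n-W_{T_0}-d)^+-(\tW_n-C)^+
\]
has expectation at most $K(\varepsilon+L)$.

\emph{The three ways of stopping.} Lemma~\ref{lem:finish} gives
\begin{equation}\label{eq:Xi}
\E[\Xi\mid\tF_{T_0}]\leq K\sqrt{b+d^+}.
\end{equation}
Each of the events (N), (S) and (E) belongs to $\tF_{T_0}$.

Suppose (S) holds and (N) does not. Then no further item is selected, and $d\geq b/2$ by Lemma~\ref{lem:phases}. So $\Xi=(U-d)^+\leq U^2/(4d)$, whose conditional expectation is at most $18$.

Suppose (E) holds and (N) does not. Then $b/2\leq d<2\ell_0$, and \eqref{eq:Xi} is at most $K\sqrt{\ell_0}\leq K(\varepsilon+L)$.

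Finally, for each period let $Z$ be the sum of its $\tX_t$, up to its end or to $T_0$, whichever comes first. If (N) occurs in that period, then $b<4|Z|$ and $d^+\leq3b+|Z|$. So \eqref{eq:Xi} is at most $K\sqrt{|Z|}\leq KZ^2b^{-3/2}$. Conditionally on the start of any period, $\E Z^2\leq Kb$. The total contribution of (N) is therefore at most $K\,\E\sum b^{-1/2}$, where the sum is over periods. The sizes decrease geometrically and are at least $1$, so this is at most $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $\varepsilon\triangleq\max(1,K_0\sqrt C/k)$. If $C<24\lambda$, the single plan gives the result. Otherwise, Lemma~\ref{lem:plans} shows that at most $k$ plans are used, and Lemma~\ref{lem:law} shows that the selected sequence has the same law as under $P$. The expected revenue is thus unchanged. Lemma~\ref{lem:accuracy} bounds the additional overflow, because $L\sqrt{\log C}\leq KC^{2/q}$, and $L=0$ for normal weights.
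\end{proof}

\subsection{An application to dynamic pricing}

Theorem~\ref{thm:upper} preserves every constraint on the selected sequence. As an illustration, consider a seller with an integer stock $C\geq1$ and a finite number of selling periods. In each period she suspends sales or posts a price from a finite subset of $[0,\bar p]$. One unit is then requested with a probability of at most $1/2$, and otherwise none is. This probability may depend arbitrarily on the period and the price. Demand is independent across periods, and requests after a stock-out are lost.

\begin{corollary}\label{cor:pricing}
For every $\eta>0$ there is $K_\eta$ such that, in this model, some policy that draws up a schedule of prices at most $k$ times is within $K_\eta\,\bar p\,(\sqrt C/k+C^\eta)$ of the optimal expected revenue.
\end{corollary}
\begin{proof}
Create an item for each period and price with a positive request probability. Its weight is the Bernoulli demand, and its revenue is the price times that probability. At most one item is selected per period, so we may take all weights to be independent. Assumption~\ref{ass:weights} holds with $\kappa=2$ and $q=\max(4,2/\eta)$. An optimal pricing policy that stops at stock-out is a selection policy with no overflow. Apply Theorem~\ref{thm:upper}. Each unit of overflow of the new policy is a lost sale, which costs at most $\bar p$.
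\end{proof}

\section{Lower bounds}\label{sec:lower}

In the instances below, $c=1$. The first two have independent weights $\mathcal N(\mu_i,\mu_i)$ with $\mu_i\leq1$, so they satisfy Assumption~\ref{ass:weights} for every $q$, with $\kappa$ depending only on $q$. We call an item with revenue $2$ \emph{compulsory}. Since $\E\omega_i^+<2$, accepting every compulsory item while leaving all other decisions unchanged cannot lower the value of a policy.

\subsection{Policies with $k$ plans}

\begin{theorem}\label{thm:lower}
There is an absolute constant $\eta>0$ with the following property. For all $C\geq2$ and $k\geq1$, there is a DSKP instance with capacity $C$, $c=1$ and independent weights $\mathcal N(\mu_i,\mu_i)$, $\mu_i\leq1$, such that
\[
\OPT-\OPT_k\geq\eta\sqrt C/k-1/2 .
\]
If $k\leq\eta C^{1/3}$, all means can be taken in $[1/2,1]$, with $n=\Theta(C)$.
\end{theorem}

\begin{proof}
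Let $s\triangleq\sqrt{C/2}$, $m\triangleq2k$, $a\triangleq s/m$ and $r(u)\triangleq u-u^2/(2a)$. The instance has $m$ stages. Each begins with compulsory items of total mean $s^2/m$. It continues with $a/\delta$ optional items of mean $\delta$, the $i$th of which has revenue $r(i\delta)-r((i-1)\delta)$. After the last stage come compulsory items of total mean $s^2$. The compulsory means sum to $C$. Within a stage, optional items of total mean $u$ earn at most $r(u)$, with equality for an initial segment.

\emph{A comparison problem.} Let $Z$ be standard normal, with density $\varphi$, and let $\xi\sim\mathcal N(0,s^2/m)$. Define $G_m(x)\triangleq\E(x+sZ)^+$ and, for $j=m,\ldots,1$,
\[
Q_j(x)\triangleq\min_{0\leq u\leq a}\{G_j(x+u)-r(u)\},\qquad G_{j-1}(x)\triangleq\E\,Q_j(x+\xi).
\]
By backward induction these functions are smooth, with $0<G_j'<1$ and $0<G_j''\leq1/s$. Indeed, these bounds make the minimiser $u_j^*(x)$ interior, and its first order condition gives
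\[
u_j^*=a(1-Q_j'),\qquad Q_j'(x)=G_j'(x+u_j^*),\qquad Q_j''(x)=\frac{G_j''(x+u_j^*)}{1+aG_j''(x+u_j^*)} .
\]
The last denominator is at most $1+1/m$. Iterating, we obtain $G_j''(x)\geq e^{-1}\E\,G_m''(x+S_1+S_2)$, where $S_1\in[0,s]$ is a sum of minimisers and $S_2$ is centred normal with variance at most $s^2$. Now $G_m''(y)=\varphi(y/s)/s$ and $\Pr(|S_2|\leq s)\geq1/2$. Thus
\begin{equation}\label{eq:curvature}
G_j''(x)\geq\gamma/s\quad\text{for }|x|\leq4s,\qquad\text{where }\gamma\triangleq\varphi(6)/(2e).
\end{equation}

Consider a policy that accepts all compulsory items. Let $y_j$ be its load after stage $j$, minus the compulsory means so far, and let $\rho_j$ be its optional revenue in stage $j$. Apart from the compulsory revenue, its value is
\[
\E\Big[\sum_j\rho_j-G_m(y_m)\Big]=-G_0(0)-\sum_j\E\Lambda_j,\qquad
\Lambda_j\triangleq G_j(y_j)-\rho_j-G_{j-1}(y_{j-1}).
\]
Let $z_j\triangleq y_{j-1}+\xi_j$ be the state after the compulsory items of stage $j$. Given the history up to that point, let $\bar u_j$ be the expected total mean of the optional items accepted in the stage. Their noise has conditional mean zero. By Jensen's inequality and the strong concavity of $r$, the conditional expectation of $G_j(y_j)-\rho_j$ is at least
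\[
G_j(z_j+\bar u_j)-r(\bar u_j)\geq Q_j(z_j)+\frac{(\bar u_j-u_j^*(z_j))^2}{2a}.
\]
Hence $\E\Lambda_j\geq\E(\bar u_j-u_j^*(z_j))^2/(2a)$.

\emph{Policies with $k$ plans.} Call a stage \emph{blind} if a single plan covers all of it. At least $m-k$ stages are blind. Whether stage $j$ is blind, and if so the value of $\bar u_j$, are determined before any of its weights is revealed. Conditionally on the start of a blind stage,
\[
\frac{\E(\bar u_j-u_j^*(z_j))^2}{2a}\geq\frac a2\operatorname{Var}Q_j'(y_{j-1}+\xi_j)\geq\frac{a}{2}\cdot\frac{s^2}{m}\,G_{j-1}''(y_{j-1})^2 .
\]
The last step uses $\operatorname{Var}f(\xi)\geq\operatorname{Var}(\xi)(\E f'(\xi))^2$, which follows from Gaussian integration by parts and the Cauchy--Schwarz inequality. By \eqref{eq:curvature}, the right side is at least $\gamma^2s/(2m^2)$ when $|y_{j-1}|\leq4s$.

The variable $y_{j-1}$ is the sum of a term in $[0,s]$ and a martingale with variance at most $s^2+s\leq2s^2$. So $\Pr(|y_{j-1}|>4s)\leq2/9$. The expected number of blind stages with $|y_{j-1}|\leq4s$ is therefore at least $m/4$, and
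\[
\sum_j\E\Lambda_j\geq\frac{\gamma^2s}{8m}.
\]

\emph{A dynamic policy.} In stage $j$, accept the initial segment of optional items whose total mean is nearest to $u_j^*(z_j)$. The function $u\mapsto G_j(z_j+u)-r(u)$ has second derivative at most $2/a$, so rounding costs at most $\delta^2/(4a)$. The noise of these items has variance at most $a$, and costs at most $a/(2s)$. For this policy,
\[
\sum_j\E\Lambda_j\leq\frac{m^2\delta^2}{4s}+\frac12 .
\]
Choose $\delta\leq\min(1,\gamma s/(2m^{3/2}))$ with $a/\delta$ an integer. Then $\OPT-\OPT_k\geq\gamma^2s/(16m)-1/2$, as required.

If $k\leq\eta C^{1/3}$ with $\eta$ small enough, then $\gamma s/(2m^{3/2})\geq1$, and so $a\geq1$ and $s^2/m\geq1$. Every group can then be split into equal items with means in $[1/2,1]$.
\end{proof}

\subsection{The receding horizon heuristic}

Before each item, RH solves the SSKP for the remaining items and the residual capacity, and implements the first decision. We take these solutions to be exact, and write $\mathrm{RH}$ for the expected profit.

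\begin{theorem}\label{thm:rh}
Under Assumption~\ref{ass:weights}, $\OPT-\mathrm{RH}\leq Kc\sqrt{1+C}$. There are instances with $c=1$, independent $\mathcal N(1,1)$ weights and $C\to\infty$ on which
\[
\OPT_2-\mathrm{RH}\geq(1/250-o(1))\sqrt C ,
\]
however RH breaks ties.
\end{theorem}

\begin{proof}
At each step RH could keep the rest of its previous plan. By induction $\mathrm{RH}\geq\OPT_1$, a standard property of open-loop feedback control \citep{Bertsekas2005}. The upper bound now follows from \eqref{eq:static}.

For the lower bound, let $N$ be large. There are three groups of items, in this order:
\begin{itemize}
\item $f\triangleq\lfloor\sqrt N/10\rfloor$ items with revenue $3/20$;
\item $N$ compulsory items;
\item $M\triangleq\lfloor N^{3/4}\rfloor$ items with revenue $1/5$.
\end{itemize}
The capacity is $C\triangleq N+M$.

We claim that RH rejects the whole first group. Suppose that nothing has been accepted so far, and that an optimal static solution contains an item of this group. The weights are identically distributed, so by an exchange the solution also contains both later groups. Without that item, its load $S$ has mean at least $C$. By convexity, the item raises the expected overflow by at least $\Pr(S>C)\geq1/2$. This exceeds its revenue, a contradiction.

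Let $\xi\sim\mathcal N(0,N)$ be the total noise of the compulsory items. To bound $\mathrm{RH}$ from above we may assume that they are all accepted, which leaves capacity $M-\xi$. Suppose that, given $\xi$, an expected number $y\leq M$ of third-group items is accepted. By Jensen's inequality, their revenue minus the penalty is at most $y/5-(y-M+\xi)^+\leq(M-\xi^+)/5$. Hence
\[
\mathrm{RH}\leq2N+(M-\E\xi^+)/5 .
\]

Now consider the policy whose first plan accepts the first two groups. This leaves capacity $d=M-\xi-f-\xi'$, where $\xi'\sim\mathcal N(0,f)$. Its second plan accepts $\min(M,\lfloor d^+\rfloor)$ items. The expected penalty is at most $\E d^-+\sqrt M=o(\sqrt N)$. The value is therefore at least
\[
\frac{3f}{20}+2N+\frac{M-\E(\xi+f)^+}{5}-o(\sqrt N).
\]
Since $\E(\xi+f)^+-\E\xi^+\leq f\Pr(\xi>-f)\leq0.55f$, this exceeds $\mathrm{RH}$ by at least $f/25-o(\sqrt N)$.
\end{proof}

The static model keeps a safety margin that a later observation would make unnecessary. By the time RH learns this, the items it gave up are no longer available.

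\subsection{Multivariate normal weights}

\begin{proposition}\label{prop:correlated}
Let $0<\rho\leq1$ and $c=1$. Take $N$ independent pairs of consecutive items, each item with revenue $1/2$ and weight $\mathcal N(1,1)$. The two weights in a pair are jointly normal with correlation $\rho$. For $C=N(1/2-\rho/\sqrt{2\pi})$,
\[
\OPT-\OPT_k\geq\frac{\rho N-k}{2\sqrt{2\pi}}-\sqrt{N/2}.
\]
\end{proposition}
\begin{proof}
With final load $W$, the profit equals $\frac12\big(C+\sum_ix_i(1-\omega_i)-|W-C|\big)$. For a policy with $k$ plans, $x_i$ is chosen with no information about $\omega_i$, unless $i$ is second in its pair and a plan starts at $i$. That event is determined before either weight of the pair is seen. So $\E\sum_ix_i(1-\omega_i)\leq k\,\E(1-\omega_1)^+=k/\sqrt{2\pi}$.

Now reject the first item of each pair, and accept the second exactly when the first weighs less than $1$. Then $\E\sum_ix_i(1-\omega_i)=\rho N/\sqrt{2\pi}$, $\E W=C$ and $\operatorname{Var}W\leq2N$.
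\end{proof}

\section{Conclusions}\label{sec:conclusions}

For normal weights satisfying Assumption~\ref{ass:weights}, the worst-case cost of planning only $k$ times has order $c\sqrt C/k$, up to an additive $O(c)$. The upper bound extends to generic distributions with an additional $O(cC^{2/q})$. It holds against every dynamic policy and uses no structure of the optimal one. The receding horizon heuristic does not share this guarantee, since its worst-case loss has the same order as that of a single plan. This is consistent with the small average gaps that \citet{Rossi2025} observe on randomly generated instances, because our example depends on a particular order of the items.

The construction takes a dynamic policy as its input. It reduces the number of observations and revisions, but it does not remove the need to compute that policy. We have not tried to make the constants small.

Two questions remain open. If some items have very small variance relative to their mean, the delay cannot be reduced gradually while they are inserted. For normal weights we then have only the rate $k^{-1/2}$ of Proposition~\ref{prop:sine}. Also, if all means are bounded away from zero, our lower bound stops at order $C^{1/3}$ plans, and we do not know whether the loss falls faster than $1/k$ beyond that point.

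\appendix

\section{Proof of Lemma~\ref{lem:finish}}\label{app:finish}

All expectations are conditional on $\tF_T$. Let $\zeta$ be the first step $t\geq T$ with $\tW_t\geq C$, or $n$ if there is none. Both $T$ and $\zeta$ are stopping times of both filtrations. Put $y\triangleq\E\sum_{T<t\leq\zeta}\sigma_{I_t}^2$. The last virtual weight in this range is at most $\kappa^2+(\sum_{T<t\leq\zeta}\tX_t^2)^{1/2}$. By optional stopping,
\[
y/\kappa\leq\E\sum_{T<t\leq\zeta}\mu_{I_t}=\E[\tW_\zeta-\tW_T]\leq d^++\kappa^2+\sqrt y .
\]
Hence $y\leq K(1+d^+)$.

Let $S\triangleq W_n-W_\zeta$ and $\tilde S\triangleq\tW_n-\tW_\zeta$. They are sums over the same items, so $\E S=\E\tilde S$. On every run,
\begin{align*}
(W_n-W_T-d)^+&\leq(\tW_\zeta-C)^++\Big|\sum_{T<t\leq\zeta}(X_t-\tX_t)\Big|+S+S^-,\\
(\tW_n-C)^+&\geq(\tW_\zeta-C)^++\tilde S .
\end{align*}
The second inequality holds because either $\tW_\zeta\geq C$ or $\zeta=n$. The expected difference is thus at most $2\sqrt y+\E S^-$.

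It remains to show that $\E S^-\leq K$. Let $V$ be the sum of the variances of the items selected after $\zeta$. For $j\geq0$, let $N_j$ be the maximum of $|\sum_{\zeta<s\leq t}X_s|$ over those $t$ with $\sum_{\zeta<s\leq t}\sigma_{I_s}^2\leq2^j$. This restriction is predictable, so Lemma~\ref{lem:rosenthal} gives $\E N_j^4\leq K4^j$.

If $V\leq1$, then $S^-\leq N_0$. If $2^{j-1}<V\leq2^j$ with $j\geq1$, the means of these items sum to at least $2^{j-1}/\kappa$, and
\[
S^-\leq(N_j-2^{j-1}/\kappa)^+\leq N_j^4\,(\kappa2^{1-j})^3 .
\]
Therefore $\E S^-\leq\E N_0+K\sum_{j\geq1}2^{-j}\leq K$. \hfill$\Box$

\end{document}
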